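\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm,booktabs,array,enumitem,hyperref}
\newcommand{\Cost}{\mathrm{Cost}}
\newcommand{\ytot}{y_{\mathrm{tot}}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cB}{\mathcal B}

\title{Maximal Cost of Manipulation in AMM-Based Oracles at Every Distortion Level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Maximal Cost of Manipulation in AMM-Based Oracles}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We determine how expensive the manipulation of an on-chain price oracle can be made. We use the one-shot model of M\"uller, Moumeni and Messaoudi, in which fee-free pools with fixed liquidity start at the efficient price and an attacker pays the slippage needed to distort the oracle by a factor $r$. For constant-product pools on one pair, they showed that liquidity weights are optimal among weighted medians and, to second order as $r\to1$, among weighted means. They left open the weighted-mean game at larger $r$, as well as networks with cross pairs.

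We characterize the optimal mean weights for every $r>1$. They are unique and grow between linearly and quadratically in depth. Unless all depths are equal, they coincide with the liquidity weights exactly when $r$ is at most an explicit threshold.

We then optimize over all oracles, on any network of strictly convex two-asset pools and multi-asset geometric-mean pools. An unknown set of pools from a prescribed family may be corrupted for free. Whenever the price is identifiable despite such faults, one explicit oracle maximizes the cost of manipulation simultaneously for every distortion, efficient price and faulty set. On a fault-free constant-product pair with $N$ pools, it beats the best weighted median by a factor of up to $2$ and the best weighted mean by a factor that can approach $\sqrt N$.
\end{abstract}

\section{Introduction}

A protocol that reads prices from automated market makers (AMMs) is exposed to anyone willing to trade against those pools. Its protection is the slippage that such trades incur. When several pools are available, this protection depends on how their states are combined into one reported price.

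M\"uller, Moumeni and Messaoudi~\cite{mmm} formulate this as a game. A \emph{designer} picks an aggregation rule, and an \emph{attacker} looks for the cheapest trades that move its output by a factor $r$. For constant-product market makers (CPMMs) on one pair, they prove two design theorems. Weights proportional to liquidity maximize the $\varepsilon^2$ term of the cost of a weighted mean at $r=1+\varepsilon$ \cite[Theorem~1]{mmm}. The same weights maximize the cost of a weighted median at every $r$ \cite[Theorem~2]{mmm}. We remove the restriction to small distortions from the first theorem, and the restriction to a class of rules from both. Throughout, the attack takes one step, liquidity is fixed, and there are no fees except in Section~\ref{sec:fees}.

\paragraph{Beyond means and medians.}
In~\cite{mmm}, means are better against small distortions and medians are safer against large ones. The designer does not have to accept this trade-off. An oracle can compute the prices that arbitrage \emph{would} produce and report those. Any attack on it then costs at least as much as moving the whole market to the reported prices. Taking a max--min of such prices over subnetworks gives an optimal rule when some pools may also be faulty.

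\paragraph{Contributions and Organization.}
\begin{itemize}[leftmargin=*]
\item For CPMMs on one pair, we prove that the optimal mean weights are unique at each $r>1$, give a necessary and sufficient condition for them, and show that they lie between linear and quadratic weights (Theorem~\ref{thm:mean}). We find the exact range of $r$ on which liquidity weights are optimal (Theorem~\ref{thm:threshold}).
\item In the same setting, we describe all aggregators that are optimal at every distortion and every efficient price (Theorem~\ref{thm:all}).
\item Our main result is an optimal oracle for networks with faulty pools (Theorem~\ref{thm:main}). It requires two regularity conditions on the pools and an identifiability condition, which is necessary. On CPMM graphs, the optimal cost at small distortions is governed by an effective conductance (Corollary~\ref{cor:graph}).
\item For one CPMM pair, the optimal cost with faults has a closed form (Corollary~\ref{cor:pair}), also under a common swap fee (Section~\ref{sec:fees}). Barring ties, the liquidity-weighted median is optimal among \emph{all} oracles that tolerate the failure of any minority of the liquidity.
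\end{itemize}

\paragraph{Relation to prior work.}
The model and the questions come from~\cite{mmm}. The closest result on unrestricted aggregation that we know is due to Hernando-Veciana~\cite{hv}, who treats a single price. Our network oracle combines the convex duality of arbitrage~\cite{geometry,routing} with a max--min construction from secure estimation~\cite{ms}. Section~\ref{sec:related} says what is taken from each.

\section{Background and Model}\label{sec:model}

\subsection{Pools and Notation}

\paragraph{CPMMs on one pair.}
Pool $i\in[N]=\{1,\dots,N\}$ has liquidity $L_i>0$. At quote $p_i$ it holds $L_i/\sqrt{p_i}$ units of the base asset and $L_i\sqrt{p_i}$ units of the quote asset. It starts at the efficient price $p^\star$, where its depth is $y_i=L_i\sqrt{p^\star}$. Moving its quote to $t\,p^\star$ causes a loss, valued at $p^\star$, of $y_if(t)$, where
\[
f(t)=\sqrt t+\frac1{\sqrt t}-2,\qquad f'(t)=\frac{t-1}{2t^{3/2}},\qquad f''(t)=\frac{3-t}{4t^{5/2}}.
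\]
We write $y(S)=\sum_{i\in S}y_i$ and $\ytot=y([N])$. The \emph{liquidity weights} $w_i^\star=y_i/\ytot$ do not depend on $p^\star$.

\paragraph{General networks.}
There are assets $0,\dots,M$, and price vectors lie in $(0,\infty)^{M+1}$. Pool $i$ is described by a continuous map $R_i$, where $R_i(p)\in[0,\infty)^{M+1}$ is its reserve vector in equilibrium at prices $p$. The \emph{states} of the pool are the values of $R_i$. We assume the following.
\begin{description}
\item[(P1)] $p\cdot R_i(p)<p\cdot z$ for every $p$ and every state $z\ne R_i(p)$.
\item[(P2)] For every state $z$ there is $Q\ge1$ with the following property. If $U$ is a set of assets and $q_a\ge Qq_b$ for all $a\in U$ and $b\notin U$, then $\sum_{a\in U}q_a\,(z_a-R_{i,a}(q))\ge0$.
\end{description}
Condition (P1) expresses strict convexity of the bonding curve. It implies $R_i(cp)=R_i(p)$ for $c>0$. Condition (P2) says that a pool is a net seller of a group of assets that becomes expensive enough. It holds for every two-asset pool that satisfies (P1), which includes concentrated liquidity with fixed positions. It also holds for weighted geometric-mean pools on any number of assets (Appendix~\ref{app:clearing}).

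\subsection{Robustness Metric with Faulty Pools}

The oracle is meant to report $\pi(p)$, where $\pi$ is a positive function with $\pi(cp)=\pi(p)$. The main example is $\pi(p)=p_a/p_0$. An \emph{oracle} is any positive function $A$ of the joint state $z=(z_1,\dots,z_N)$. It may depend on the curves $R_i$, but not on the efficient prices $p$. For a set $W$ of pools, the loss on $W$ is
\[
C_W(z;p)=\sum_{i\in W}p\cdot\bigl(z_i-R_i(p)\bigr).
\]
Each term is nonnegative by (P1). The loss is in units of asset $0$ when $p_0=1$.

A pool is \emph{faulty} if the attacker can choose its state for free, for instance because of a bug or because the attacker owns its liquidity. The designer knows only that the faulty set belongs to a nonempty family $\cF$ of subsets of $[N]$, closed under taking subsets.

\begin{definition}[Cost of manipulation]
For $r>1$, efficient prices $p$ and a faulty set $E\in\cF$, let
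\[
\Cost_A(r;p,E)=\inf\bigl\{C_{[N]\setminus E}(z;p):\ A(z)/\pi(p)\notin(1/r,r)\bigr\}.
\]
The oracle is \emph{exact} if $A(z)=\pi(p)$ whenever $z_i=R_i(p)$ for all $i$ outside some member of $\cF$.
\end{definition}

An oracle that is not exact has zero cost for some $p$, $E$ and $r>1$, so we compare exact oracles only. For $\cF=\{\emptyset\}$ the metric is that of~\cite{mmm}. On one CPMM pair, exactness then means $A(p,\dots,p)=p$ in terms of quotes, which every mean and median satisfies.

\section{Optimal Single-Pair Oracles}\label{sec:pair}

In this section there are $N\ge2$ CPMMs on one pair and no faults. We first treat weighted means, and then arbitrary rules.

\subsection{Weighted Means}

For weights $\bm w$ in the simplex $\Delta_N$ and $r>1$, put
\[
F(\bm w;r)=\min\Bigl\{\sum_iy_if(t_i):\ \bm t\in(0,\infty)^N,\ \bm w\cdot\bm t=r\Bigr\}.
\]
Let $\cB(\bm w)$ be the set of minimizers, which we call \emph{optimal attacks}. Downward attacks are never cheaper than upward ones, so $F$ is the cost of manipulation of the weighted mean (Appendix~\ref{app:mean}).

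\begin{theorem}\label{thm:mean}
For every $r>1$, the function $F(\cdot\,;r)$ has a unique maximizer $\bm w(r)$ on $\Delta_N$. It has the following properties.
\begin{enumerate}[label=(\roman*)]
\item $\bm w=\bm w(r)$ if and only if $(r,\dots,r)$ lies in the convex hull of $\cB(\bm w)$.
\item All weights are positive, pools of equal depth have equal weight, and
\[
\frac{y_j}{y_i}\ \le\ \frac{w_j(r)}{w_i(r)}\ <\ \Bigl(\frac{y_j}{y_i}\Bigr)^2\qquad\text{whenever }y_i<y_j .
\]
If $w_i(r)/y_i<\max_jw_j(r)/y_j$, then some optimal attack has $t_i>3$.
\item We have $\sqrt r\,\|\bm y\|_2-2\ytot\le F(\bm w(r);r)\le\sqrt r\,\|\bm y\|_2$. Moreover, $w_i(r)\to y_i^2/\|\bm y\|_2^2$ as $r\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:mean}.
\end{proof}

Quadratic weights are proposed in~\cite{mmm} as a heuristic for large distortions. By (ii) and (iii) they are the correct limit, but for unequal depths they are optimal at no finite $r$. Linear weights, in contrast, are exactly optimal on a whole interval.

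Let $m=\min_iy_i/\ytot$ and $\varphi=\arcsin\sqrt m$. Define
\begin{equation}\label{eq:rc}
\begin{aligned}
h(\theta)&=\bigl(1+\cos(\theta+\varphi)\bigr)\frac{\sin\varphi}{\sin\theta}+\bigl(1-\cos(\theta+\varphi)\bigr)\frac{\cos\varphi}{\cos\theta},\\
r_c(m)&=1+\min_{0<\theta<\pi/2}h(\theta).
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:threshold}
If $1<r\le r_c(m)$, then $\bm w(r)=\bm w^\star$ and $F(\bm w^\star;r)=\ytot f(r)$. If $r>r_c(m)$, then $F(\bm w(r);r)<\ytot f(r)$, and $\bm w(r)=\bm w^\star$ if and only if all depths are equal. The threshold satisfies $1<r_c(m)\le3$ and
\[
r_c(m)=1+(3+o(1))\,(m/2)^{1/3}\qquad(m\to0).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:threshold}.
\end{proof}

The threshold depends only on the share of the shallowest pool. For example, if that pool holds $1\%$ of the depth, evaluating~\eqref{eq:rc} numerically gives $r_c\approx1.58$. In~\cite{mmm}, exact optimality of $\bm w^\star$ for means is obtained only when the attacker is confined to $t_i\in[1,3]$. Theorem~\ref{thm:threshold} puts no constraint on the attacker.

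\subsection{Arbitrary Aggregators}

For a quote vector $\bm p$, let $M_\alpha(\bm p)=(\sum_iw_i^\star p_i^\alpha)^{1/\alpha}$, and let $M_0(\bm p)=\prod_ip_i^{w_i^\star}$.

\begin{theorem}\label{thm:all}
Every exact aggregator $A$ has cost at most $\ytot f(r)$. Equality holds for all $p^\star$ and all $r>1$ if and only if
\begin{equation}\label{eq:band}
M_{-1/2}(\bm p)\le A(\bm p)\le M_{1/2}(\bm p)\qquad\text{for all }\bm p.
\end{equation}
\end{theorem}
\begin{proof}
Moving every quote to $rp^\star$ gives the upper bound. Put $q=A(\bm p)$ and $L=\sum_iL_i$. Expanding $f$ gives
\[
\sum_iy_if\Bigl(\frac{p_i}{p^\star}\Bigr)-\ytot f\Bigl(\frac q{p^\star}\Bigr)
=L\Bigl(\sqrt{M_{1/2}}-\sqrt q\Bigr)+p^\star L\Bigl(\frac1{\sqrt{M_{-1/2}}}-\frac1{\sqrt q}\Bigr).
\]
We have $f(t)=f(1/t)$, and $f$ increases on $[1,\infty)$. Hence the bound is attained for all $p^\star$ and $r$ exactly when the left side is nonnegative for all $\bm p$ and $p^\star$. The right side is affine in $p^\star$. It is nonnegative on $(0,\infty)$ exactly when both brackets are nonnegative, which is~\eqref{eq:band}. \qed
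\end{proof}

The geometric mean $M_0$ satisfies~\eqref{eq:band}. So does the total quote reserve divided by the total base reserve, which equals $\sqrt{M_{1/2}M_{-1/2}}$.

By \cite[Theorem~2]{mmm}, the best weighted median costs $\Theta(\bm y)f(r)$, where
\[
\Theta(\bm y)=\min\{y(S):y(S)\ge\ytot/2\}\le\ytot/2+\max_iy_i .
\]
The rules in~\eqref{eq:band} improve on it by the factor $\ytot/\Theta(\bm y)>1$, which tends to $2$ as the largest share tends to zero. By Theorem~\ref{thm:mean}(iii), their advantage over the best weighted mean tends to $\ytot/\|\bm y\|_2$ as $r\to\infty$. For equal pools this is $\sqrt N$. Table~\ref{tab:summary} collects the values.

\begin{table}[t]
\centering
\caption{Largest achievable cost of manipulation. The first five rows concern CPMMs on one pair.}
\label{tab:summary}
\small
\setlength{\tabcolsep}{4pt}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}lll@{}}
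\toprule
\textbf{Class of oracles} & \textbf{Optimal cost} & \textbf{Reference}\\
\midrule
Weighted medians & $\Theta(\bm y)f(r)$ & \cite{mmm}\\
Weighted means, $r\le r_c(m)$ & $\ytot f(r)$ & Theorem~\ref{thm:threshold}\\
Weighted means, $r\to\infty$ & $\|\bm y\|_2\sqrt r+O(1)$ & Theorem~\ref{thm:mean}\\
Exact, no faults & $\ytot f(r)$ & Theorem~\ref{thm:all}\\
Exact, faulty set $E$ & $f(r)\min_{T\in\cF}y([N]\setminus(E\cup T))$ & Corollary~\ref{cor:pair}\\
Exact, general network & $\min_{T\in\cF}\Gamma_{[N]\setminus(E\cup T)}(r;p)$ & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\end{table}

\section{Multi-Asset Networks with Faulty Pools}\label{sec:network}

\subsection{Clearing Prices}

Condition~\eqref{eq:band} says that the pools jointly hold enough of both assets to be reset to the reported price. This formulation makes sense on any network. We call $q$ a \emph{clearing price} for a set $W$ of pools in state $z$ if
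\[
\sum_{i\in W}R_i(q)\le\sum_{i\in W}z_i\qquad\text{in every coordinate.}
\]
Write $R(q)=(R_1(q),\dots,R_N(q))$.

\begin{lemma}\label{lem:clearing}
Under (P1) and (P2), the function $\Pi(q)=C_W(z;q)$ is convex and attains its minimum on $[1,\infty)^{M+1}$. Every minimizer is a clearing price. Moreover, $q$ is a clearing price if and only if
\begin{equation}\label{eq:clearing}
C_W(z;p)\ge C_W(R(q);p)\qquad\text{for all }p.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:clearing}.
\end{proof}

\subsection{The Optimal Oracle}

Fix any clearing price $q_W(z)$ for each $W$ and $z$, and define
\begin{equation}\label{eq:oracle}
A^\star(z)=\max_{S\in\cF}\ \min_{T\in\cF}\ \pi\bigl(q_{[N]\setminus(S\cup T)}(z)\bigr).
\end{equation}
The cost of moving all pools of $W$ to a common distorted price vector is
\[
\Gamma_W(r;p)=\inf\bigl\{C_W(R(q);p):\ \pi(q)/\pi(p)\notin(1/r,r)\bigr\}.
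\]
We call $\pi$ \emph{identifiable} if, for all $S,T\in\cF$ and all $p,q$,
\[
R_i(p)=R_i(q)\ \text{ for all }i\notin S\cup T\quad\Longrightarrow\quad\pi(p)=\pi(q).
\]

\begin{theorem}\label{thm:main}
Assume (P1) and (P2). An exact oracle exists if and only if $\pi$ is identifiable. In that case $A^\star$ is exact, and for every exact oracle $A$, every $p$, every $E\in\cF$ and every $r>1$,
\[
\Cost_A(r;p,E)\ \le\ \Cost_{A^\star}(r;p,E)\ =\ \min_{T\in\cF}\Gamma_{[N]\setminus(E\cup T)}(r;p).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The rule $A^\star$ does not depend on $r$, $p$ or $E$, yet it is optimal for each of their values. The attacker avoids paying for two sets of pools. The set $E$ is free to move. The set $T$ can be left untouched, because an exact oracle must allow for the possibility that $T$ is the faulty set.

\subsection{Constant-Product Networks}

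\begin{corollary}[One pair]\label{cor:pair}
Consider CPMMs on one pair, and suppose that no two members of $\cF$ cover $[N]$. The optimal cost over exact oracles is
\begin{equation}\label{eq:pair}
f(r)\,\min_{T\in\cF}y\bigl([N]\setminus(E\cup T)\bigr).
\end{equation}
It is attained by~\eqref{eq:oracle} with the liquidity-weighted geometric mean of the quotes in $W$ as the clearing price. In particular:
\begin{enumerate}[label=(\roman*)]
\item Let $\cF$ consist of the sets of at most $k<N/2$ pools. The minimum of~\eqref{eq:pair} over $E$ is $f(r)$ times the depth of the $N-2k$ shallowest pools. For this rule, $A^\star\ge q$ if and only if $\sum_iL_i\log(p_i/q)$ is nonnegative after deleting its $k$ largest positive terms and its $k$ most negative terms (all terms of that sign if there are fewer than $k$).
\item Let $\cF=\{S:y(S)<\ytot/2\}$, and suppose that no set has depth exactly $\ytot/2$. Then the liquidity-weighted median is exact and attains~\eqref{eq:pair}. For $E=\emptyset$ the value is $\Theta(\bm y)f(r)$.
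\end{enumerate}
\end{corollary}

Part~(i) allows $A^\star$ to be evaluated by bisection, without enumerating subsets. As an example, take nine pools of depth $y$ and $k=1$, with one pool actually faulty. The liquidity-weighted mean costs nothing to manipulate, the median costs $4yf(r)$, and $A^\star$ costs $7yf(r)$.

Now let pool $i$ be a CPMM between assets $b_i$ and $c_i$, and let $\pi(p)=p_a/p_0$ with $a\ne0$. View the pool as an edge of weight $v_i=L_i\sqrt{p_{b_i}p_{c_i}}$, the value of either of its reserves. Suppose $W$ connects $a$ to $0$. Let $d_W$ be the least number of edges on a path between them in $W$. Their effective conductance is
\[
\kappa_W=\min\Bigl\{\sum_{i\in W}v_i(u_{b_i}-u_{c_i})^2:\ u_0=0,\ u_a=1\Bigr\}.
\]

\begin{corollary}[Graphs with cross pairs]\label{cor:graph}
On a CPMM graph, $\pi$ is identifiable if and only if $a$ stays connected to $0$ after the deletion of any two members of $\cF$. For every $W$ that connects $a$ to $0$, the value $\Gamma_W$ is given by the convex program
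\[
\Gamma_W(r;p)=\min\Bigl\{\sum_{i\in W}v_if\bigl(e^{u_{b_i}-u_{c_i}}\bigr):\ u_0=0,\ u_a=\log r\Bigr\}.
\]
It satisfies
\[
\frac{(\log r)^2}4\le\frac{\Gamma_W(r;p)}{\kappa_W}\le f(r),\qquad
\min_{i\in W}v_i\le\frac{\Gamma_W(r;p)}{f(r^{1/d_W})}\le\sum_{i\in W}v_i .
\]
\end{corollary}

Both corollaries are proved in Appendix~\ref{app:cor}. The first pair of bounds matches to leading order as $r\to1$, so conductance replaces total depth at small distortions. The second pair shows that $\Gamma_W$ grows like $r^{1/(2d_W)}$ at large ones.

\section{A Common Swap Fee}\label{sec:fees}

Suppose that CPMMs on one pair all charge the same input fee $\gamma\in[0,1)$, kept outside the reserves. Moving pool $i$ by a factor $t$ needs a net input worth $y_i(\max\{\sqrt t,1/\sqrt t\}-1)$. The cheapest way to do so therefore costs $y_if_\gamma(t)$, where
\[
f_\gamma(t)=f(t)+\frac\gamma{1-\gamma}\bigl(\max\{\sqrt t,1/\sqrt t\}-1\bigr).
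\]
The function $u\mapsto f_\gamma(e^u)$ is nonnegative, even and convex. By Jensen's inequality, the liquidity-weighted geometric mean satisfies~\eqref{eq:clearing} for this loss. The two cost bounds in Appendix~\ref{app:main} use only~\eqref{eq:clearing} and the fact that the loss is a sum of nonnegative terms that vanish on untouched pools. Hence the oracle of Corollary~\ref{cor:pair} remains optimal, and~\eqref{eq:pair} holds with $f_\gamma$ in place of $f$.

\section{Related Work}\label{sec:related}

\paragraph{AMM oracles and benchmark design.}
Besides the two theorems quoted above, \cite{mmm} identifies the role of the inflection point $t=3$, shows by example that liquidity weights can fail for means, and treats star networks. It also obtains the value $\ytot f(r)$ when arbitrageurs actually equalize the pools. Theorem~\ref{thm:all} describes the rules that secure this value without them.

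Duffie and Dworczak~\cite{dd} optimize linear benchmarks under manipulation. Hernando-Veciana~\cite{hv} shows that means, trimmed means or medians are optimal among symmetric benchmarks, depending on the fixed and variable costs of distorting a price. His result for convex variable costs, read in log-prices, essentially gives the optimality of the geometric mean on a fault-free pair, and we do not claim that case as new. He also bounds all rules at once by an attack to which they must all respond alike. Our upper bound applies the same idea with faults.

\paragraph{Convex analysis of pool networks.}
Describing pools by their cheapest reserves, and combining them by adding reserves, is standard~\cite{ac,geometry}. The program in Lemma~\ref{lem:clearing} is the dual of an arbitrage problem, of the kind used for routing in~\cite{routing}. Devorsetz and Herlihy~\cite{dh} move reserves between pools to remove arbitrage. Here such a rebalancing is only computed, and it serves as a certificate of the attacker's loss.

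\paragraph{Secure estimation and inequalities.}
Mo and Sinopoli~\cite{ms} combine, through nested minima and maxima, estimators that each omit twice the number of compromised sensors. The shape of~\eqref{eq:oracle} is borrowed from them. Identifiability after deleting two fault sets is the usual condition in that field~\cite{ftd}, and general fault families appear in~\cite{hm}. Our addition is that clearing prices make this construction exactly optimal when the remaining pools can also be moved, at their slippage cost. The two-point reduction in Appendix~\ref{app:threshold} parallels the weighted Jensen inequality for half-convex functions of C\^irtoaje and Baiesu~\cite{cb}. We prove the form we need directly.

\section{Discussion and Future Work}

\paragraph{Scope of the model.}
The oracle must know the bonding curves, and the attacker cannot change them. All pools start at the efficient price. Gas costs, unequal fees, noisy initial quotes and attacks over several blocks are not covered. Condition (P1) excludes constant-sum pools. With concentrated liquidity, identifiability can fail if some price range has too few active pools. The lower bound on the cost of $A^\star$ holds even then, since its proof does not use identifiability.

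\paragraph{Computation and consistency.}
For $r>r_c(m)$, Theorem~\ref{thm:mean} determines the optimal mean weights but gives no closed form. On a general network,~\eqref{eq:oracle} involves up to $|\cF|^2$ convex programs, and a faster method would be useful. Without faults, one clearing price vector is optimal for all identifiable targets $\pi$ at once. With faults, each target has its own max--min, so the reported cross rates need not be mutually consistent.

\section{Conclusion}

For weighted means of CPMM quotes with unequal depths, liquidity weights are optimal up to the threshold $r_c(m)$ and no further, and the optimal weights tend to quadratic ones as the distortion grows. A designer who may choose any rule does not need to know the distortion. Under (P1), (P2) and identifiability, a max--min of clearing prices is optimal in the one-shot model for every distortion, efficient price and admissible faulty set.

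\appendix

\section{The Weighted-Mean Game}\label{app:mean}

We prove Theorem~\ref{thm:mean}. Fix $r>1$, and write $C(\bm t)=\sum_iy_if(t_i)$ and $F(\bm w)=F(\bm w;r)$. Since $f\to\infty$ at $0$ and at $\infty$, the sublevel sets of $C$ are compact. Thus $\cB(\bm w)$ is nonempty and compact. We also have
\begin{equation}\label{eq:overshoot}
\bm w\cdot\bm t>r\quad\Longrightarrow\quad C(\bm t)>F(\bm w).
\end{equation}
Indeed, for some $s\in(0,1)$ the vector $(t_i^s)_i$ is feasible, and it is strictly cheaper than $\bm t$.

If $\bm w\cdot\bm t\le1/r$, then $\sum_iw_i/t_i\ge r$ by Jensen's inequality, and $(1/t_i)_i$ costs the same as $\bm t$. So $F$ is the two-sided cost of manipulation.

Every $\bm t\in\cB(\bm w)$ satisfies the Lagrange condition
\begin{equation}\label{eq:lagrange}
y_if'(t_i)=\lambda w_i\quad\text{for all }i.
\end{equation}
Here $\lambda>0$, because some $t_i\ge r>1$. In particular, an optimal attack determines $\bm w$, and $w_i=0$ forces $t_i=1$.

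\subsection*{Attacker optimum}

\begin{lemma}\label{lem:attack}
Let all $w_i$ be positive, put $\rho_i=w_i/y_i$, and let $\bm t\in\cB(\bm w)$. For $i\ne j$:
\begin{enumerate}[label=(\alph*)]
\item $t_i>1$, and $\rho_i\ne\rho_j$ implies $t_i\ne t_j$;
\item if $t_j>3$, then $t_i<3$;
\item if $y_i\le y_j$ and $\rho_i\ge\rho_j$, with at least one inequality strict, then $t_i\ge t_j$;
\item if $y_i<y_j$ and $w_i/y_i^2\le w_j/y_j^2$, then $t_i<t_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) This follows from $f'(t_i)=\lambda\rho_i>0$.

(b) The second-order condition in the feasible direction $e_i/w_i-e_j/w_j$ is $y_if''(t_i)/w_i^2+y_jf''(t_j)/w_j^2\ge0$. So $f''(t_j)<0$ forces $f''(t_i)>0$.

(c) Suppose $b:=t_i<t_j=:a$. By~\eqref{eq:lagrange}, $f'(a)\le f'(b)$. The function $f'$ increases strictly up to $3$ and decreases strictly afterwards. Hence $a>3$, $f'\ge f'(a)$ on $[b,a]$, and $f'<f'(a)$ on $(a,\infty)$. The chord slope $\sigma(x)=(f(x)-f(b))/(x-b)$ therefore satisfies $\sigma(x)<\sigma(a)$ for $x>a$. Put
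\[
a'=b+(a-b)\frac{w_j}{w_i},\qquad a''=b+(a-b)\frac{y_j}{y_i}.
\]
The hypotheses give $a'\le a''$ and $a\le a''$, at least one of them strictly. Since $f$ increases strictly on $[b,\infty)$,
\[
y_i\bigl(f(a')-f(b)\bigr)\le y_i\bigl(f(a'')-f(b)\bigr)=y_j(a-b)\sigma(a'')\le y_j\bigl(f(a)-f(b)\bigr),
\]
with at least one strict inequality. So replacing $(t_i,t_j)$ by $(a',b)$ preserves $\bm w\cdot\bm t$ and lowers the cost, a contradiction.

(d) Put $c=y_i/y_j<1$, so that $w_i/w_j\le c^2$. Then $\rho_i<\rho_j$, and $t_i\ne t_j$ by (a). Suppose $t_j=b$ and $t_i=b+d$ with $d>0$. The function $g(x)=f(b+x^2)-f(b)$ has $g(0)=0$ and
\[
g'(x)=\frac x{\sqrt{b+x^2}}\Bigl(1-\frac1{b+x^2}\Bigr).
\]
As $b>1$, both factors are positive and strictly increasing for $x>0$. So $g$ is increasing and strictly convex. Replacing $(t_i,t_j)$ by $(b,\,b+dw_i/w_j)$ preserves $\bm w\cdot\bm t$ and changes the cost by
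\[
y_j\,g\Bigl(\sqrt{dw_i/w_j}\Bigr)-y_i\,g(\sqrt d)\le y_j\bigl(g(c\sqrt d)-c\,g(\sqrt d)\bigr)<0,
\]
a contradiction. \qed
\end{proof}

\subsection*{Designer optimum}

\paragraph{Existence.}
Let $\bm w^n\to\bm w$ and $\bm t\in\cB(\bm w)$. The vector $r\bm t/(\bm w^n\cdot\bm t)$ is feasible for $\bm w^n$, and its cost tends to $F(\bm w)$. So $F$ is upper semicontinuous and has a maximizer on $\Delta_N$.

\paragraph{The condition in (i) implies unique optimality.}
Suppose that $r\bm1=\sum_k\mu_k\bm t^k$ with $\bm t^k\in\cB(\bm w)$, $\mu_k>0$ and $\sum_k\mu_k=1$. Let $\bm w'\in\Delta_N$ satisfy $F(\bm w')\ge F(\bm w)$. Since $C(\bm t^k)\le F(\bm w')$, \eqref{eq:overshoot} gives $\bm w'\cdot\bm t^k\le r$ for all $k$. These numbers average to $r$, so they all equal $r$. Hence $\bm t^1\in\cB(\bm w')$, and~\eqref{eq:lagrange} gives $\bm w'=\bm w$.

\paragraph{Every maximizer satisfies the condition in (i).}
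Let $\bm w$ be a maximizer and $K=\{\bm t:C(\bm t)\le F(\bm w)\}$. By~\eqref{eq:overshoot}, $\bm w\cdot\bm t\le r$ on $K$, with equality exactly on $\cB(\bm w)$.

Suppose some $\bm w'\in\Delta_N$ has $\bm w'\cdot\bm t<r$ on all of $\cB(\bm w)$. The compact set $K'=\{\bm t\in K:\bm w'\cdot\bm t\ge r\}$ then misses $\cB(\bm w)$, so $\bm w\cdot\bm t\le r-\delta$ on $K'$ for some $\delta>0$. For small $\eta>0$, the weights $\bm w''=(1-\eta)\bm w+\eta\bm w'$ satisfy $\bm w''\cdot\bm t<r$ both on $K'$ and on $K\setminus K'$. Thus $F(\bm w'')>F(\bm w)$, a contradiction.

It follows that $\min_{\bm w'\in\Delta_N}\max_{\bm t\in\operatorname{conv}\cB(\bm w)}\bm w'\cdot\bm t\ge r$. The minimax theorem for bilinear functions on compact convex sets gives $\bar{\bm t}\in\operatorname{conv}\cB(\bm w)$ with $\bar t_i\ge r$ for all $i$. If some $w_i$ were zero, then $\bar t_i=1$. So all weights are positive, and $\bm w\cdot\bar{\bm t}=r$ forces $\bar{\bm t}=r\bm1$. This proves uniqueness and (i).

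\paragraph{Proof of (ii).}
By (i), no pair $i,j$ can have $t_i>t_j$ in every optimal attack on $\bm w(r)$. Each of the following three situations would produce such a pair.
\begin{itemize}[leftmargin=*]
\item If $y_i\le y_j$ and $\rho_i>\rho_j$, then always $t_i>t_j$, by Lemma~\ref{lem:attack}(a) and (c).
\item If $y_i<y_j$ and $w_j/w_i\ge(y_j/y_i)^2$, then always $t_j>t_i$, by Lemma~\ref{lem:attack}(d).
\item If $\rho_i<\rho_j$ and always $t_i\le3$, then always $t_j>t_i$, because $f'(t_j)>f'(t_i)$ and $f'$ increases on $(0,3]$.
\end{itemize}
Excluding the first gives the lower bound and the claim on equal depths. Excluding the other two gives the upper bound and the last claim.

\paragraph{Proof of (iii).}
Let $\nu(\bm w)=\min_{i:w_i>0}y_i/\sqrt{w_i}$. Moving only pool $i$ costs $y_if(1+(r-1)/w_i)\le y_i\sqrt{r/w_i}$. Conversely, every feasible $\bm t$ satisfies
\[
C(\bm t)+2\ytot\ge\sum_iy_i\sqrt{t_i}\ge\nu(\bm w)\sum_i\sqrt{w_it_i}\ge\nu(\bm w)\sqrt r .
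\]
So $\nu(\bm w)\sqrt r-2\ytot\le F(\bm w)\le\nu(\bm w)\sqrt r$. Summing $w_i\le y_i^2/\nu(\bm w)^2$ gives $\nu(\bm w)\le\|\bm y\|_2$, with equality for quadratic weights. This proves the bounds on the value, and it shows that $\nu(\bm w(r))\to\|\bm y\|_2$. Therefore $\limsup_{r\to\infty}w_i(r)\le y_i^2/\|\bm y\|_2^2$ for each $i$. The weights and these bounds both sum to one, so the weights converge. \qed

\section{The Threshold for Liquidity Weights}\label{app:threshold}

We prove Theorem~\ref{thm:threshold}.

\paragraph{Reduction to two values.}
Let $\bm t\in\cB(\bm w^\star)$. By~\eqref{eq:lagrange}, all $f'(t_i)$ are equal, and $f'$ is injective on $(0,3]$. If no coordinate exceeds $3$, then $\bm t=r\bm1$. Otherwise, by Lemma~\ref{lem:attack}(b), one coordinate equals some $a>3$ and all others equal some $b<3$, so that $b<r<a$. By Lemma~\ref{lem:attack}(c), the large coordinate belongs to a shallowest pool. Hence
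\[
F(\bm w^\star)=\ytot\min\{mf(a)+(1-m)f(b):\ a,b>0,\ ma+(1-m)b=r\}.
\]

\paragraph{Comparison with the uniform attack.}
The feasible pairs are $a=r\alpha^2$ and $b=r\beta^2$, where $\alpha=\sin\theta/\sin\varphi$, $\beta=\cos\theta/\cos\varphi$ and $0<\theta<\pi/2$. Let $\xi$ equal $\alpha$ with probability $m$, and $\beta$ otherwise. Since $\mathbb E\xi^2=1$,
\begin{align*}
\sqrt r\,\bigl(\mathbb Ef(r\xi^2)-f(r)\bigr)&=r(\mathbb E\xi-1)+\mathbb E\xi^{-1}-1\\
&=\mathbb E\frac{(\xi-1)^2}\xi-\frac{r-1}2\,\mathbb E(\xi-1)^2 .
\end{align*}
The sum-to-product formulas give
\begin{align*}
m(\alpha-1)^2&=\bigl(1+\cos(\theta+\varphi)\bigr)\bigl(1-\cos(\theta-\varphi)\bigr),\\
(1-m)(\beta-1)^2&=\bigl(1-\cos(\theta+\varphi)\bigr)\bigl(1-\cos(\theta-\varphi)\bigr).
\end{align*}
Substituting, we obtain
\[
\sqrt r\,\bigl(mf(a)+(1-m)f(b)-f(r)\bigr)=\bigl(1-\cos(\theta-\varphi)\bigr)\bigl(1+h(\theta)-r\bigr).
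\]
The function $h$ is positive and continuous, tends to infinity at both endpoints, and has $h(\varphi)=2$. So its minimum is attained and $1<r_c\le3$. The first factor on the right is positive except at $\theta=\varphi$. By continuity of $h$, we conclude that $F(\bm w^\star)=\ytot f(r)$ if and only if $r\le r_c$.

\paragraph{Optimality.}
If $r\le r_c$, then $r\bm1\in\cB(\bm w^\star)$, and Theorem~\ref{thm:mean}(i) gives $\bm w(r)=\bm w^\star$.

Let $r>r_c$. The attack $r\bm1$ is feasible for every $\bm w$. By~\eqref{eq:lagrange} it can be optimal only for $\bm w^\star$, and we have just seen that it is not. Thus $F(\bm w(r))<\ytot f(r)$. If the depths are not all equal, a deepest pool has $t_i<r$ in every optimal attack on $\bm w^\star$, so Theorem~\ref{thm:mean}(i) gives $\bm w(r)\ne\bm w^\star$. If they are all equal, Theorem~\ref{thm:mean}(ii) gives $\bm w(r)=\bm w^\star$.

\paragraph{Asymptotics.}
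When $\theta$ and $\varphi$ both tend to zero,
\[
h(\theta)=(1+o(1))\Bigl(\frac{2\varphi}\theta+\frac{(\theta+\varphi)^2}2\Bigr).
\]
The choice $\theta=(2\varphi)^{1/3}$ gives $\min h\le(3+o(1))(\varphi^2/2)^{1/3}$. Since $h(\theta)\ge(1-\cos\theta)\cos\varphi$, the minimizers tend to zero with $\varphi$, so the expansion applies to them. The AM--GM inequality gives $2\varphi/\theta+\theta^2/2\ge3(\varphi^2/2)^{1/3}$, which is the matching lower bound. Finally, $\varphi^2\sim m$. \qed

\section{Existence of Clearing Prices}\label{app:clearing}

\subsection*{Pools that satisfy (P2)}

If $U$ contains none of the pool's assets, the sum in (P2) is zero. If it contains all of them, the inequality follows from (P1). So assume that $U$ separates the pool's assets.

Consider a pool on two assets $a,b$ that satisfies (P1), in state $z=R_i(q')$. Take $Q=\max\{q'_a/q'_b,\,q'_b/q'_a\}$. Say $a\in U$ and $b\notin U$, so that $P:=q_a/q_b\ge q'_a/q'_b=:P'$. If $R_i(q)=z$, there is nothing to prove. Otherwise, divide the inequalities (P1) at $q$ and $q'$ by $q_b$ and $q'_b$, respectively, and add them. This gives $(P-P')(z_a-R_{i,a}(q))>0$, so $z_a>R_{i,a}(q)$.

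A geometric-mean pool with weights $\alpha_a>0$ summing to one satisfies (P1) by the weighted AM--GM inequality. Its value is $q\cdot R_i(q)=c\prod_aq_a^{\alpha_a}$ for a constant $c$. Let $\bar q$ be the highest price among its assets, which is attained in $U$. Then
\[
\sum_{a\in U}q_aR_{i,a}(q)\le c\,\bar q\,Q^{-\min_a\alpha_a},\qquad\sum_{a\in U}q_az_a\ge\bar q\,\min_az_a,
\]
where the minima run over the pool's assets. Since $\min_az_a>0$, (P2) holds for large $Q$.

\subsection*{Proof of Lemma~\ref{lem:clearing}}

By (P1), $V_i(q)=q\cdot R_i(q)$ is a minimum of linear functions, and
\[
\delta\cdot R_i(q+\delta)\le V_i(q+\delta)-V_i(q)\le\delta\cdot R_i(q).
\]
So $V_i$ is concave and, by continuity of $R_i$, has gradient $R_i$. Thus $\Pi$ is convex, nonnegative and homogeneous of degree one, with
\[
\nabla\Pi(q)=\sum_{i\in W}\bigl(z_i-R_i(q)\bigr).
\]

Let $Q\ge1$ be a constant for which (P2) holds for all the states $z_i$, $i\in W$. Take any $q\in[1,\infty)^{M+1}$. Dividing $q$ by its smallest coordinate does not increase $\Pi$. Now sort the coordinates, and suppose that two consecutive ones have a ratio above $Q$. Let $U$ be the set of assets above this gap. Scale their prices down by a common factor $s$ until the ratio equals $Q$. Along the way,
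\[
s\,\frac{d}{ds}\Pi(q(s))=\sum_{i\in W}\sum_{a\in U}q_a(s)\bigl(z_{i,a}-R_{i,a}(q(s))\bigr)\ge0
\]
by (P2). So $\Pi$ does not increase, and the other consecutive ratios are unchanged. After at most $M$ such steps, $q$ lies in the compact box $[1,Q^M]^{M+1}$. Hence the minimum over $[1,\infty)^{M+1}$ is attained.

At a minimizer, every coordinate is free to increase, so $\nabla\Pi(q)\ge0$. This is the clearing condition. Finally,
\[
C_W(z;p)-C_W(R(q);p)=p\cdot\sum_{i\in W}\bigl(z_i-R_i(q)\bigr),
\]
which is nonnegative for all positive $p$ if and only if $q$ is a clearing price. \qed

\section{Optimality on General Networks}\label{app:main}

We prove Theorem~\ref{thm:main}. For $E,T\in\cF$, write $W_T=[N]\setminus(E\cup T)$. Choosing $S=E$ in the outer maximum of~\eqref{eq:oracle} gives a lower bound on $A^\star$. Choosing $T=E$ in each inner minimum gives an upper bound. Thus, for every $E\in\cF$ and every state $z$,
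\begin{equation}\label{eq:sandwich}
\min_{T\in\cF}\pi\bigl(q_{W_T}(z)\bigr)\ \le\ A^\star(z)\ \le\ \max_{T\in\cF}\pi\bigl(q_{W_T}(z)\bigr).
\end{equation}

\paragraph{Identifiability is necessary.}
Let $A$ be exact, and suppose $R_i(p)=R_i(q)$ for all $i\notin S\cup T$. Put $z_i=R_i(q)$ for $i\in S$, and $z_i=R_i(p)$ otherwise. This state agrees with $R(p)$ outside $S$ and with $R(q)$ outside $T$. Hence $\pi(p)=A(z)=\pi(q)$.

\paragraph{Identifiability makes $A^\star$ exact.}
Let $z_i=R_i(p)$ for all $i\notin E$, where $E\in\cF$. Fix $T\in\cF$ and put $q=q_{W_T}(z)$. By~\eqref{eq:clearing},
\[
C_{W_T}(R(q);p)\le C_{W_T}(z;p)=0 .
\]
By (P1), $R_i(q)=R_i(p)$ for all $i\in W_T$, and so $\pi(q)=\pi(p)$. This holds for every $T$, so~\eqref{eq:sandwich} gives $A^\star(z)=\pi(p)$.

\paragraph{Upper bound for every exact oracle.}
Fix $T\in\cF$ and $q$ with $\pi(q)/\pi(p)\notin(1/r,r)$. The attacker leaves the pools of $T$ at $R_i(p)$ and moves all others to $R_i(q)$. The resulting state agrees with $R(q)$ outside $T$, so an exact oracle $A$ reports $\pi(q)$, and the attack succeeds. Its loss outside $E$ is $C_{W_T}(R(q);p)$. Taking the infimum over $q$ and $T$ gives
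\[
\Cost_A(r;p,E)\le\min_{T\in\cF}\Gamma_{W_T}(r;p).
\]

\paragraph{Lower bound for $A^\star$.}
Suppose that $A^\star(z)\ge r\pi(p)$ or $A^\star(z)\le\pi(p)/r$. By~\eqref{eq:sandwich}, there is $T\in\cF$ for which $q=q_{W_T}(z)$ satisfies $\pi(q)/\pi(p)\notin(1/r,r)$. Dropping nonnegative terms and applying~\eqref{eq:clearing}, we get
\[
C_{[N]\setminus E}(z;p)\ge C_{W_T}(z;p)\ge C_{W_T}(R(q);p)\ge\Gamma_{W_T}(r;p).
\]
So $\Cost_{A^\star}(r;p,E)\ge\min_{T\in\cF}\Gamma_{W_T}(r;p)$. When $\pi$ is identifiable, $A^\star$ is exact, and the upper bound gives equality. \qed

\section{Constant-Product Computations}\label{app:cor}

\subsection*{Proof of Corollary~\ref{cor:pair}}

The state of one CPMM determines the price, so identifiability holds when no two members of $\cF$ cover $[N]$. Moving the pools of $W$ to a common quote gives $\Gamma_W=y(W)f(r)$. A quote is a clearing price for $W$ exactly when it lies between the means $M_{-1/2}$ and $M_{1/2}$ formed from the pools of $W$. The geometric mean does so by the power-mean inequality. Theorem~\ref{thm:main} now gives~\eqref{eq:pair}.

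(i) The minimum over $E$ and $T$ removes the $2k$ deepest pools. For the second claim, put $\psi_i=L_i\log(p_i/q)$ and $\Psi(S,T)=\sum_{i\notin S\cup T}\psi_i$. Then $A^\star\ge q$ if and only if $\max_S\min_T\Psi(S,T)\ge0$.

Let $S^*$ index the deleted negative terms and $T^*$ the deleted positive terms. For any $T\in\cF$, the set $S^*\cup T$ contains no more positive mass than $T^*$ and no less negative mass than $S^*$. So $\Psi(S^*,T)\ge\Psi(S^*,T^*)$. Symmetrically, $\Psi(S,T^*)\le\Psi(S^*,T^*)$ for all $S\in\cF$. The max--min therefore equals $\Psi(S^*,T^*)$.

(ii) The median is exact, because a quote shared by a strict majority of the depth is the median. Suppose the median is at least $rp^\star$. The pools quoting below $rp^\star$ carry at most half of the depth. As there are no ties, they form a set $T\in\cF$. Each pool outside $E\cup T$ then costs at least $y_if(r)$. The downward case is symmetric. So the cost of the median is at least~\eqref{eq:pair}, and hence equal to it. Finally, the complements of members of $\cF$ are the sets of depth above $\ytot/2$, which gives the value $\Theta(\bm y)f(r)$ for $E=\emptyset$. \qed

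\subsection*{Proof of Corollary~\ref{cor:graph}}

For a CPMM, $R_i(p)=R_i(q)$ if and only if $p_{b_i}/p_{c_i}=q_{b_i}/q_{c_i}$. These ratios determine $p_a/p_0$ along any path from $a$ to $0$. If there is no such path, rescaling the prices in the component of $a$ changes $\pi$ and leaves the states of the remaining pools unchanged. This proves the criterion for identifiability.

Write $q_b=p_be^{u_b}$, and scale $q$ so that $u_0=0$. In state $R_i(q)$, pool $i$ holds $L_i\sqrt{q_{c_i}/q_{b_i}}$ units of $b_i$ and $L_i\sqrt{q_{b_i}/q_{c_i}}$ units of $c_i$. Its loss is therefore $v_if(e^{u_{b_i}-u_{c_i}})$. The function $f(e^x)=2\cosh(x/2)-2$ is even, convex and increasing in $|x|$. Multiplying $u$ by a scalar in $[-1,1]$ thus reduces the constraint $|u_a|\ge\log r$ to $u_a=\log r$. Truncating $u$ to $[0,\log r]$ does not increase the loss, so the minimum is attained. This gives the stated program.

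The inequality $f(e^x)\ge x^2/4$ gives $\Gamma_W\ge\kappa_W(\log r)^2/4$. For the upper bound, take a minimizer $\bar u$ in the definition of $\kappa_W$, truncated to $[0,1]$, and put $u=\bar u\log r$. The power series of $\cosh$ gives $f(r^s)\le s^2f(r)$ for $|s|\le1$. Hence $\Gamma_W\le\kappa_Wf(r)$.

For any feasible $u$, some edge on a shortest path from $0$ to $a$ has $|u_{b_i}-u_{c_i}|\ge(\log r)/d_W$. This gives $\Gamma_W\ge f(r^{1/d_W})\min_{i\in W}v_i$. Conversely, set
\[
u_b=\frac{\min\{\operatorname{dist}_W(0,b),\,d_W\}}{d_W}\,\log r .
\]
This vector is feasible and changes by at most $(\log r)/d_W$ along each edge of $W$. Hence $\Gamma_W\le f(r^{1/d_W})\sum_{i\in W}v_i$. \qed

\end{document}
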